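\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{exam}[lemma]{Example}

\newcommand{\id}{\hat{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lb}{\mathcal{L}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title[A Short Proof of the Decay Converse]{A Short Proof of the Decay Converse for Finite-Dimensional Quantum Markov Semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Weak noise may destroy nearly all of the information in a state. LaRacuente and Smith identified three situations, in finite dimension, in which it cannot. We give one short proof for all three: mix the inverse of the noise with enough replacement to make it a channel, then apply data processing and a reverse convexity inequality. The proof bounds the decay of relative entropy to the fixed point projection, of finite relative entropy to a given state, and of mutual information with a given marginal on the noisy system. The commutativity and classicality assumptions of the original theorem are not needed. We also give a short proof that mutual information is fragile under every non-zero finite group generator.
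\end{abstract}

\maketitle

\section{Introduction}
Noise makes quantum states harder to distinguish, as measured by the relative entropy $D(\rho\|\sigma)=\tr\rho(\ln\rho-\ln\sigma)$. For finite-dimensional semigroups with GNS detailed balance, the relative entropy to equilibrium decays exponentially at a rate uniform in the input \cite{GR,GJLL}, and recent work goes beyond detailed balance \cite{GG}. One may also ask what fraction of the relative entropy must survive. No positive fraction works for all pairs of states under a non-unitary channel from a system to itself \cite{BGSW}, so some restriction is necessary. LaRacuente and Smith \cite[Theorem 1.1]{LS} found three restrictions that suffice. In this paper we prove their theorem by a shorter route.

All systems are finite-dimensional. We write $\rho\ll\sigma$ for $\supp\rho\subseteq\supp\sigma$, which is the condition for $D(\rho\|\sigma)$ to be finite, and $I[A:B](\rho)=D(\rho\|\rho^A\otimes\rho^B)$ for the mutual information. A map on $B$ also denotes its extension to $A\otimes B$ by the identity. Given a Lindbladian $\Lb$ and numbers $c\ge1$ and $t\ge0$, let
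\begin{equation}\label{eq:constants}
\epsilon_t:=e^{t\|\Lb\|_\Diamond}-1,\qquad s_c(t):=\frac1{1+c\epsilon_t},\qquad f_c(t):=1-\phi(s_c(t)),
\end{equation}
where $\phi(s):=s+(1-s)\ln(1-s)$. The function $\phi$ increases strictly from $\phi(0)=0$ to $\phi(1)=1$. Hence $f_c$ maps $[0,\infty)$ continuously into $[0,1)$, with $f_c(0)=0$ and $f_c(t)=O(t\ln(1/t))$ as $t\to0$.

\begin{theorem}[Decay Converse]\label{thm:main}
Let $\Phi^t=\exp(-t\Lb)$ be a quantum Markov semigroup on $B$ with fixed point projection $\E$. The following hold for all $t\ge0$ and all densities $\rho,\sigma$ on $A\otimes B$.
\begin{enumerate}
\item With $c$ depending only on $\Lb$,
\[ D(\Phi^t(\rho)\|\E(\rho))\ge(1-f_c(t))\,D(\rho\|\E(\rho)). \]
\item If $\rho\ll\sigma$, then with $c$ depending only on $\sigma$,
\[ D(\Phi^t(\rho)\|\Phi^t(\sigma))\ge(1-f_c(t))\,D(\rho\|\sigma). \]
\item With $c$ depending only on $\rho^B$,
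\[ I[A:B](\Phi^t(\rho))\ge(1-f_c(t))\,I[A:B](\rho). \]
\end{enumerate}
\end{theorem}

The three parts are Theorem \ref{thm:fixed}, Theorem \ref{thm:reference} and Corollary \ref{cor:mutual}, which give the values of $c$. In \cite{LS}, part (2) assumes that $\E(\rho)=\E(\sigma)$ and that $\rho,\sigma,\E(\rho)$ commute, while part (3) assumes classical systems and allows dependence on both marginals. The condition $\rho\ll\sigma$ is not printed in their statement. Their proof uses it, and Example \ref{exam:bit} shows that part (2) is false without it, even under their other assumptions.

The proof in \cite{LS} first compares $\Phi^t$ with partial replacement by $\E$, using many small post-processing steps and an entropy continuity bound. Part (1) then comes from a truncated integral of weighted norms. Parts (2) and (3) need a further argument, which treats large and small relative entropies separately using almost concavity and Pinsker's inequality.

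We keep their idea of post-processing, but do it in one step, with a map of the form
\[ \R=s\,(\Phi^t)^{-1}+(1-s)\,\Pi . \]
Here the channel $\Pi$ prepares \emph{the second argument of the relative entropy}, whether or not that state is a fixed point. After an adjustment for singular states, $\R$ is a channel when $s=s_c(t)$. It takes the noisy pair of states to $(s\rho+(1-s)\sigma,\sigma)$. All three parts therefore reduce to a single inequality for mixtures, due to Gao and Zhao (see \cite[Lemma 2.4]{GG}), which we prove in a few lines. The map $\R$ has two further precedents. Hirche \cite[Section IV]{Hirche} degrades a channel to a generalized depolarizing channel in order to bound the surviving trace distance. Adding noise to make a linear map completely positive is the structural physical approximation of \cite{HE}.

The dependence on the state in part (3) cannot be removed. This is the other theorem of \cite{LS}, for which we also give a short proof.

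\begin{theorem}[Fragility]\label{thm:fragile}
Let $\Lb=\Id-\M$ for a channel $\M\ne\Id$ on $B$, let $\dim A\ge2$, and let $t>0$. Then the ratio $I[A:B](\rho)/I[A:B](e^{-t\Lb}(\rho))$ takes arbitrarily large finite values.
\end{theorem}

Theorem \ref{thm:fragile} is proven in Subsection \ref{subsec:fragile}. The finite group generators of \cite[Theorem 1.2]{LS} are the case $\M(\rho)=\frac12\sum_jp_j(u_j\rho u_j^\dagger+u_j^\dagger\rho u_j)$. Here $\M\neq\Id$ means that some $u_j$ of positive weight is not a multiple of the identity, without which there is no noise at all.

\section{Background}
We use two properties of relative entropy: it does not increase under channels \cite{Lindblad75}, and it is convex in its second argument. Write $\Psi\ge_{cp}\Psi'$ when $\Psi-\Psi'$ is completely positive. Let $B'$ be a copy of $B$, and let $\Omega$ be a maximally entangled density on $B'\otimes B$. By Choi's theorem \cite{Choi}, a linear map $\Psi$ on $B$ is completely positive if and only if $\Psi(\Omega)\ge0$.

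The diamond norm $\|\Psi\|_\Diamond$ is the supremum over auxiliary systems $A$ of the norm of $\Psi$ on $A\otimes B$ induced by the trace norm. It is submultiplicative and equals $1$ for channels. By duality, the adjoint $\Psi^*$ satisfies $\|\Psi^*(y)\|_\infty\le\|\Psi\|_\Diamond\|y\|_\infty$ for every $y$ on $A\otimes B$.

For a density $\sigma$, let $m(\sigma)$ be its least non-zero eigenvalue, $P_\sigma$ its support projection, and $V_\sigma$ the space of matrices $X$ with $X=P_\sigma XP_\sigma$. This space is spanned by its positive elements, and a positive $X$ lies in $V_\sigma$ exactly when $X\le k\sigma$ for some $k$.

The next inequality appears for faithful states in \cite[Lemma 2.4]{GG}, where it is credited to Gao and Zhao. We include a proof to keep the paper self-contained.

\begin{lemma}[Reverse Convexity]\label{lem:mix}
If $\rho\ll\sigma$ and $s\in[0,1]$, then
\[ D(s\rho+(1-s)\sigma\|\sigma)\ge\phi(s)\,D(\rho\|\sigma). \]
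\end{lemma}
\begin{proof}
We may assume that $s<1$ and work on the support of $\sigma$, where $\rho_u:=u\rho+(1-u)\sigma$ is invertible for $0\le u<1$. The function $F(u):=D(\rho_u\|\sigma)$ has $F(0)=0$ and $F'(u)=\tr(\rho-\sigma)(\ln\rho_u-\ln\sigma)$. Since $\rho_u+(1-u)(\rho-\sigma)=\rho$,
\[ F(u)+(1-u)F'(u)=\tr\rho(\ln\rho_u-\ln\sigma)=D(\rho\|\sigma)-D(\rho\|\rho_u)\ge u\,D(\rho\|\sigma), \]
by convexity in the second argument. The left side is $(1-u)^2$ times the derivative of $F(u)/(1-u)$. Hence
\[ F(s)\ge(1-s)\int_0^s\frac{u\,du}{(1-u)^2}\;D(\rho\|\sigma)=\phi(s)\,D(\rho\|\sigma).\qedhere \]
\end{proof}

Combining the Lemma with data processing under $\R$ gives the form that we use.

\begin{cor}\label{cor:recover}
Let $\rho\ll\sigma$ and $s\in[0,1]$. If channels $\Phi$ and $\R$ satisfy $\R\Phi(\rho)=s\rho+(1-s)\sigma$ and $\R\Phi(\sigma)=\sigma$, then $D(\Phi(\rho)\|\Phi(\sigma))\ge\phi(s)D(\rho\|\sigma)$.
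\end{cor}

\subsection{Semigroups and Their Inverses}
A quantum Markov semigroup is a family of channels $\Phi^t=\exp(-t\Lb)$, $t\ge0$. A classical Markov semigroup on a finite set, with rates $q_{ij}$, is included as the action on diagonal matrices of the Lindbladian with jump operators $\sqrt{q_{ij}}\,|j\rangle\langle i|$. The fixed point projection $\E$ is the long-time average of $\Phi^t$, and equals $\lim_{t\to\infty}\Phi^t$ when that limit exists. We use only that $\E$ is a channel with
\begin{equation}\label{eq:E}
\E^2=\E\Phi^t=\Phi^t\E=\E .
\end{equation}
Each $\Phi^t$ has a linear inverse $\Phi^{-t}=\exp(t\Lb)$, which preserves trace and Hermiticity but need not be positive. By the exponential series,
\begin{equation}\label{eq:Delta}
\Delta_t:=\Phi^{-t}-\Id\qquad\text{satisfies}\qquad\|\Delta_t\|_\Diamond\le\epsilon_t .
\end{equation}
From here on, $d=\dim B$.

\section{Sudden Decay of a Rare Bit}\label{sec:sudden}
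This Section is independent of the proof of Theorem \ref{thm:main}. It rests on a familiar effect: a symbol of small probability $p$ carries information of order $p\ln(1/p)$, but only of order $p$ once it can be confused with the common symbol. The same effect underlies capacity per unit cost \cite{Verdu} and the log-singularities of \cite{Siddhu}. Orthogonal inputs whose outputs have nested supports are also the mechanism behind \cite[Theorem 3.1]{BGSW}.

\begin{exam}[A Rare Bit]\label{exam:bit}
Suppose that $\psi$ and $\chi$ are orthogonal pure densities on $B$ for which $K:=D(\Phi^t(\chi)\|\Phi^t(\psi))$ is finite. For $p\in(0,1)$, let
\[ \rho_p:=(1-p)\proj0^A\otimes\psi+p\,\proj1^A\otimes\chi,\qquad\eta:=\Phi^t(\rho_p). \]
Then $I[A:B](\rho_p)=h(p)\ge p\ln(1/p)$, where $h$ is the binary entropy. After the noise,
\[ I[A:B](\eta)=D(\eta\|\eta^A\otimes\Phi^t(\psi))-D(\eta^B\|\Phi^t(\psi))\le pK . \]
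The left side is non-zero, because $\Phi^t$ is injective. Therefore
\begin{equation}\label{eq:ratio}
\frac{I[A:B](\rho_p)}{I[A:B](\Phi^t(\rho_p))}\ge\frac{\ln(1/p)}K\longrightarrow\infty\qquad\text{as }p\to0 .
\end{equation}

For instance, take qubit depolarizing noise $\Phi^t(\rho)=e^{-t}\rho+(1-e^{-t})\id/2$ with $t>0$, and let $\psi=\proj0$ and $\chi=\proj1$. All states involved are diagonal, so fragility occurs even classically. Furthermore, $K$ is finite while $D(\chi\|\psi)=\infty$, although $\E(\chi)=\E(\psi)=\id/2$. Thus the support condition in Theorem \ref{thm:main}(2) is necessary.
\end{exam}

\subsection{Proof of Fragility}\label{subsec:fragile}
\begin{proof}[Proof of Theorem \ref{thm:fragile}]
Since $\M\ne\Id$, some pure density $\psi$ has $\M(\psi)\ne\psi$. Then $\psi+\M(\psi)$ has rank at least two, so its support contains a pure density $\chi$ orthogonal to $\psi$. The expansion
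\[ \Phi^t=e^{-t}\sum_{n\ge0}\frac{t^n}{n!}\M^n \]
shows first that $\M^n(\psi)\ll\Phi^t(\psi)$ for every $n$, and then that $\Phi^t(\M(\psi))\ll\Phi^t(\psi)$. As $\chi\le k(\psi+\M(\psi))$ for some $k$, we have $\Phi^t(\chi)\ll\Phi^t(\psi)$. Hence Equation \eqref{eq:ratio} applies.
\end{proof}

\section{Decay Converse Bounds by Approximate Inversion}
By Corollary \ref{cor:recover}, it remains to exhibit the channel $\R$ in each situation.

\subsection{Decay Toward the Fixed Point Projection}
In this Subsection we mix $\Phi^{-t}$ with $\E$. The first assertion of the next Lemma is the known finiteness of the Pimsner--Popa index \cite{PP,GR}, and the commutator identity in the proof is the standard tool for describing fixed points of channels \cite{Lindblad99}.

\begin{lemma}\label{lem:fixed}
Suppose that $\E$ fixes an invertible density $\omega$ on $B$. Then $c\E\ge_{cp}\Id$ for $c=d/m(\omega)$. For any $c$ with $c\E\ge_{cp}\Id$, and $s=s_c(t)$, the map $\R:=s\Phi^{-t}+(1-s)\E$ is a channel.
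\end{lemma}
\begin{proof}
By Choi's theorem and continuity, a map is completely positive if its adjoint takes every positive definite $x$ on $B'\otimes B$ to a positive matrix. Given such an $x$, the matrix $a:=\E^*(x)$ is positive definite. Let $y:=a^{-1/2}xa^{-1/2}$ and $\omega':=(\id/d)\otimes\omega$.

Let $\Psi$ be either $\E$ or $\Phi^t$, with Kraus operators $K_i$ on $B'\otimes B$. Equation \eqref{eq:E} gives $\Psi^*(a)=a$ and $\Psi(\omega')=\omega'$. Hence
\[ \sum_i[a,K_i]^\dagger[a,K_i]=\Psi^*(a^2)-a^2 \]
has expectation zero in the invertible density $\omega'$, and so $a$ commutes with every $K_i$ and $K_i^\dagger$. Thus the map $z\mapsto a^{1/2}za^{1/2}$ commutes with $\E^*$ and $(\Phi^t)^*$, and therefore also with $\Delta_t^*$.

In particular, $\E^*(y)=\id$. It follows that $\tr(\omega'y)=1$, so $y\le(d/m(\omega))\id$. Conjugating by $a^{1/2}$ gives $x\le(d/m(\omega))\E^*(x)$, which is the first assertion.

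If $c\E\ge_{cp}\Id$, then $0\le y\le c\E^*(y)=c\id$, so $\Delta_t^*(y)\ge-c\epsilon_t\id$ by Equation \eqref{eq:Delta}. Conjugating by $a^{1/2}$ gives $\Delta_t^*(x)\ge-c\epsilon_t\E^*(x)$. Hence the trace-preserving map $\R=s(\Id+\Delta_t+c\epsilon_t\E)$ is completely positive.
\end{proof}

\begin{theorem}\label{thm:fixed}
Let $\omega:=\E(\id^B/d)$ and $c=d/m(\omega)$, or let $c$ be any constant with $c\E\ge_{cp}\Id$. For every density $\rho$ on $A\otimes B$,
\[ D(\Phi^t(\rho)\|\E(\rho))\ge\phi(s_c(t))\,D(\rho\|\E(\rho)). \]
\end{theorem}
\begin{proof}
Let $\sigma:=\E(\rho)$, which $\Phi^t$ fixes. Suppose first that $\omega$ is invertible, as it must be if $c\E\ge_{cp}\Id$. Lemma \ref{lem:fixed} gives $\rho\le c\sigma$ and a channel $\R$ with $\R\Phi^t=s\Id+(1-s)\E$, so Corollary \ref{cor:recover} applies.

Now let $\omega$ be singular. A channel that fixes a density $\tau$ maps $V_\tau$ into itself, and onto itself if the channel is injective. Hence $\Phi^t(\rho)\ll\sigma$ if and only if $\rho\ll\sigma$. If these conditions fail, both sides of the inequality are infinite. If they hold, then $\rho$ is supported on $A\otimes\supp\omega$, because $\sigma\le\E(\id^{AB})=d\,\id^A\otimes\omega$. We may then restrict $\Phi^t$ and $\E$ to $V_\omega$, where $\omega$ is an invertible fixed density, and argue as before. The restriction increases neither $d$ nor $\|\Lb\|_\Diamond$.
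\end{proof}

\begin{rem}
Theorem \ref{thm:fixed} also implies the quantitative form of part (1) in \cite[Theorem 4.4]{LS}. There $c\E\ge_{cp}\Id$, and with $\zeta=1-e^{-tc\|\Lb\|_\Diamond}$ and a certain $\kappa(c)\in(0,1)$, the surviving fraction is bounded below by
\[ \sup_{\tau\in(0,1)}\frac{(1-\zeta)^2\tau}{\tau+\zeta}\Big(1-\frac{\tau(1-\ln\tau)}{\kappa(c)}\Big). \]
The last factor is at most $\phi(1-\tau)$. For $\tau\ge\zeta$, the product is therefore at most $\phi(1-\zeta)$. For $\tau\le\zeta$, it is at most $(1-\zeta)^2/2\le\phi(1-\zeta)$. Finally, $1-\zeta\le s_c(t)$ by Bernoulli's inequality.
\end{rem}

\begin{exam}[The Order in $t$]
For qubit depolarizing noise and a pure input, the relative entropy to $\id/2$ falls from $\ln2$ to $\ln2-h((1-e^{-t})/2)$. The lost fraction has order $t\ln(1/t)$, so the order of $f_c$ in part (1) cannot be improved in general.
\end{exam}

\subsection{Arbitrary Reference States and Mutual Information}
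In this Subsection we mix $\Phi^{-t}$ with replacement by the reference state. The fixed point projection plays no role.

\begin{lemma}\label{lem:reference}
Let $\sigma$ be a density on $B$, $c=d/m(\sigma)$ and $s=s_c(t)$. There is a channel $\R$ on $B$ such that
\[ \R\Phi^t(X)=sX+(1-s)\tr(X)\sigma\qquad\text{for all }X\in V_\sigma . \]
\end{lemma}
\begin{proof}
Let $\Pi(X):=\tr(X)\sigma$ and $\Cc(X):=P_\sigma XP_\sigma+\tr((\id-P_\sigma)X)\sigma$. The channel $\Cc$ maps into $V_\sigma$ and fixes each element of $V_\sigma$. It is the identity when $\sigma$ is invertible. The map
\[ \R:=s\,\Cc\Phi^{-t}+(1-s)\Pi=s\,(\Cc+\Cc\Delta_t+c\epsilon_t\Pi) \]
preserves the trace and satisfies the required identity. The Hermitian matrix $\Cc\Delta_t(\Omega)$ is supported on $B'\otimes\supp\sigma$, and its trace norm is at most $\epsilon_t$ by Equation \eqref{eq:Delta}. Hence
\[ \Cc\Delta_t(\Omega)\ge-\epsilon_t\,\id\otimes P_\sigma\ge-c\epsilon_t\,(\id/d)\otimes\sigma=-c\epsilon_t\,\Pi(\Omega). \]
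Thus $\R(\Omega)\ge0$, and $\R$ is completely positive by Choi's theorem.
\end{proof}

\begin{theorem}\label{thm:reference}
Let $\rho\ll\sigma$ be densities on $A\otimes B$, and let $c=\dim(A\otimes B)/m(\sigma)$. Then
\[ D(\Phi^t(\rho)\|\Phi^t(\sigma))\ge\phi(s_c(t))\,D(\rho\|\sigma). \]
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:reference} with $A\otimes B$ in place of $B$, which leaves $\|\Lb\|_\Diamond$ unchanged. Both $\rho$ and $\sigma$ lie in $V_\sigma$, so Corollary \ref{cor:recover} applies.
\end{proof}

The same Lemma, applied on $B$ alone, yields the bound on mutual information.

\begin{cor}\label{cor:mutual}
Let $\rho$ be a density on $A\otimes B$, and let $c=d/m(\rho^B)$. Then
\[ I[A:B](\Phi^t(\rho))\ge\phi(s_c(t))\,I[A:B](\rho). \]
\end{cor}
\begin{proof}
Let $\R$ be the channel of Lemma \ref{lem:reference} for the density $\rho^B$, and let $\sigma:=\rho^A\otimes\rho^B$. We have $\rho\ll\sigma$, and both are supported on $A\otimes\supp\rho^B$. Hence $\R\Phi^t(\rho)=s\rho+(1-s)\sigma$ and $\R\Phi^t(\sigma)=\sigma$. Since $\Phi^t(\sigma)$ is the product of the marginals of $\Phi^t(\rho)$, Corollary \ref{cor:recover} gives the claim.
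\end{proof}

\end{document}
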